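\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tn}[1]{\Vert #1\Vert_T}
\newcommand{\gF}{\nabla\mathbf{F}}
\newcommand{\gf}{\nabla\mathbf{f}}

\title{A Short Convergence Proof for SQuARM-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Singh, Data, George and Diggavi for SQuARM-SGD, a decentralized method that combines Nesterov's momentum, local steps and compression. We measure every error by its root mean square over the whole run. In this norm, momentum and gossip are controlled by the same application of the triangle inequality, and no recursion has to be unrolled. The resulting bound allows a larger consensus step-size and shows linear speedup in the number of nodes without assuming bounded gradients. The same argument gives the guarantees for event-triggered communication.
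\end{abstract}

\section{Introduction}

In decentralized training, the nodes of a network minimize the average of their local objectives by exchanging messages with their neighbors. When bandwidth is scarce, they can compress these messages and take several local steps between exchanges. SQuARM-SGD \cite{SDGD20} does both, and uses Nesterov's momentum in the local steps. The main theorem of \cite{SDGD20} gives the rate $\mathcal O(1/\sqrt T)$ after $T$ iterations for smooth non-convex objectives, even when the gradient noise and the dissimilarity between nodes grow with the gradient.

The difficulty is that the errors feed each other. Gradients drive the nodes apart, disagreement enlarges the local gradients, and compression makes the averaging inexact. In \cite{SDGD20} this is handled by a recursion with memory for the sum of the consensus and compression errors. Twelve auxiliary parameters are chosen to set up the recursion, which is then unrolled within and across communication rounds.

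\paragraph{Our contributions.}
The theorem concerns a time average, so we work with time averages from the start. Each error sequence is replaced by one number, its root mean square, and each update rule becomes an inequality between such numbers. The proof consists of two elementary propositions, a descent lemma, a consensus lemma and one rearrangement. It uses no earlier convergence result.

Our Theorem~\ref{thm:main} implies both the statement of \cite[Theorem 1]{SDGD20} and the explicit inequality derived in its proof. It also replaces $(M^2+n)G^2$ by $M^2G^2$ in the leading term, which gives the rate $\mathcal O(1/\sqrt{nT})$ on $n$ nodes. The higher-order term printed in that theorem needs a qualification, which we give in Remark~\ref{rem:printed}.

\paragraph{Related work.}
The compressed gossip step comes from CHOCO-SGD \cite{KSJ19,KLSJ20}. The relaxed assumptions, and the recursion that \cite{SDGD20} extends, come from \cite{KLB+20}. Later analyses that combine momentum, local steps and compressed gossip \cite{GH20,LPP+26} assume bounded stochastic gradients, which removes the feedback from disagreement to gradients. The heavy-ball method of \cite{LPP+25} avoids that assumption, but it uses gradient tracking and has no local steps. Apart from the original, we know of no proof of the theorem in its full generality.

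Several ideas below are borrowed. The virtual sequence is standard for momentum methods \cite{YYL+18,YJY19}, and our descent lemma is essentially the computation that \cite[Appendix E]{SDGD20} makes in the bounded-gradient case. Closing a cycle of inequalities between norms of whole sequences is the small-gain method of control theory, applied to decentralized optimization in \cite{NOS17} with weighted supremum norms. For averaging without gradient steps, \cite{ZYX21} showed by a Lyapunov argument that the consensus step-size need not shrink with the spectral gap. Our contribution is the mean-square argument for Lemma~\ref{lem:consensus} and the short route from it to the theorem.

\paragraph{Paper organization.}
Section~\ref{sec:setup} recalls the algorithm and Section~\ref{sec:results} states the results. Sections~\ref{sec:prelim} and~\ref{sec:proof} contain the entire proof of Theorem~\ref{thm:main}. Appendix~\ref{app:strong} treats event-triggering, and Appendix~\ref{app:compare} compares our bound with the original term by term.

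\section{Problem Setup and the Algorithm}\label{sec:setup}

There are $n\ge2$ nodes. Node $i$ holds $f_i(x)=\E_{\xi_i}F_i(x,\xi_i)$, $x\in\R^d$, and the objective $f=\frac1n\sum_if_i$ has infimum $f^*>-\infty$. The network is described by a symmetric doubly stochastic matrix $W$ with eigenvalues $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|$. Put $\delta=1-|\lambda_2|$ and $\lambda=\max_i(1-\lambda_i)$. Then $\delta\le1-\lambda_i\le\lambda\le2$ for all $i\ge2$.

\begin{definition}[Compression]\label{def:comp}
A possibly random map $\C:\R^d\to\R^d$ is a compression operator with parameter $\omega\in(0,1]$ if $\E\|x-\C(x)\|_2^2\le(1-\omega)\|x\|_2^2$ for all $x$.
\end{definition}

\subsection{The Algorithm: SQuARM-SGD}

Fix a learning rate $\eta>0$, a momentum coefficient $\beta\in[0,1)$, a consensus step-size $\gamma>0$, an integer $H\ge1$ and thresholds $c_t\ge0$. Node $i$ starts from an arbitrary $x_i^{(0)}$, with momentum $v_i^{(-1)}=0$ and public copy $\hat x_i^{(0)}=0$. For $t=0,\dots,T-1$ it does the following.
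\begin{enumerate}
\item It draws $g_i^{(t)}=\nabla F_i(x_i^{(t)},\xi_i^{(t)})$ and sets
\[
v_i^{(t)}=\beta v_i^{(t-1)}+g_i^{(t)},\qquad x_i^{(t+1/2)}=x_i^{(t)}-\eta\big(\beta v_i^{(t)}+g_i^{(t)}\big).
\]
\item If $H$ does not divide $t+1$, it sets $x_i^{(t+1)}=x_i^{(t+1/2)}$ and $\hat x_i^{(t+1)}=\hat x_i^{(t)}$.
\item Otherwise it forms $d_i=x_i^{(t+1/2)}-\hat x_i^{(t)}$. It sends $q_i=\C(d_i)$ to its neighbors if $\|d_i\|_2^2>c_t\eta^2$, and stays silent ($q_i=0$) if not. Then
\[
\hat x_i^{(t+1)}=\hat x_i^{(t)}+q_i,\qquad
x_i^{(t+1)}=x_i^{(t+1/2)}+\gamma\sum_jw_{ij}\big(\hat x_j^{(t+1)}-\hat x_i^{(t+1)}\big).
\]
\end{enumerate}
All samples and all calls to $\C$ use fresh, independent randomness. The choice $c_t=0$ switches triggering off, since $\C(0)=0$.

A bar denotes an average over nodes, as in $\bar x^{(t)}=\frac1n\sum_ix_i^{(t)}$. Let $J>0$ satisfy $\E f(\bar x^{(0)})-f^*\le J^2$, and let $R^2=\frac1n\sum_i\E\|x_i^{(0)}-\hat x_i^{(0)}\|_2^2<\infty$. Throughout,
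\[
\eta=(1-\beta)a,\qquad a=\sqrt{n/T},\qquad \kappa=\beta^2/(1-\beta).
\]

\section{Main Results}\label{sec:results}

\subsection{Results with Relaxed Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.\footnote{This is the sense in which $L$-smoothness is used in the proofs of \cite{SDGD20}, although only the resulting quadratic upper bound is displayed in the assumption there.}
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
The stochastic gradients are unbiased, and for some $\sigma,M\ge0$ and all $x_1,\dots,x_n$,
\[
\frac1n\sum_i\E\|\nabla F_i(x_i,\xi_i)-\nabla f_i(x_i)\|_2^2\le\sigma^2+\frac{M^2}n\sum_i\|\nabla f_i(x_i)\|_2^2 .
\]
\end{assumption}

\begin{assumption}[Bounded Gradient Dissimilarity]\label{as:dis}
For some $G\ge0$, $B\ge1$ and all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)\|_2^2\le G^2+B^2\|\nabla f(x)\|_2^2$.
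\end{assumption}

We abbreviate
\[
\theta=La+(La\kappa)^2,\qquad \Sigma_1=\sigma^2+2M^2G^2,\qquad \Sigma_2=\sigma^2+2(M^2+1)G^2 .
\]
As in \cite{SDGD20}, the main theorem is stated without triggering.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:dis} hold, $c_t=0$ and $0<\gamma\le\omega/(8\lambda)$. If $T$ is large enough that
\begin{equation}\label{eq:cond}
\theta\Big(1+\frac{2M^2B^2}n\Big)\le\frac23\qquad\text{and}\qquad 50\,LaHB\sqrt{M^2+1}\le\gamma\delta,
\end{equation}
then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^{(t)})\|_2^2\le\frac{10J^2+5L\Sigma_1}{\sqrt{nT}}+\frac{L^2\Lambda}T,
\qquad \Lambda=5\kappa^2\Sigma_1+450\,\frac{nH^2\Sigma_2+HR^2}{(\gamma\delta)^2}.
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{SDGD20}]\label{cor:orig}
Let Assumptions~\ref{as:smooth}--\ref{as:dis} hold, $c_t=0$ and $\gamma=\frac{2\delta\omega^3}{4\delta^2\omega^2+\delta^2+128\lambda^2+24\omega^2\lambda^2}$. There is a constant $U_0$ such that, for $T\ge U_0$,
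\begin{equation}\label{eq:printed}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^{(t)})\|_2^2
=\mathcal O\Big(\frac{J^2+\sigma^2+(M^2+n)G^2}{\sqrt{nT}}\Big)
+\mathcal O\Big(\frac{(1-\beta)^2nH^2((M^2+1)G+\sigma^2)}{T\delta^2\omega^3}\Big),
\end{equation}
with implied constants depending only on $L$.
\end{corollary}

\begin{proof}
We have $\gamma\lambda\le\delta\omega^3/(64\lambda)\le\omega/8$. Let $U_0$ be the least $T$ that satisfies \eqref{eq:cond} and $T\ge nL^4\Lambda^2/J^4$. For $T\ge U_0$, the bound \eqref{eq:main} is at most $(11J^2+5L\Sigma_1)/\sqrt{nT}$.
\end{proof}

\begin{remark}[Comparison with the Original Statement]\label{rem:printed}
The $U_0$ just chosen can exceed the threshold listed in \cite{SDGD20}, and this is unavoidable: at that threshold, \eqref{eq:printed} is false with constants depending only on $L$. The proof in \cite{SDGD20} actually yields a second term proportional to $(\gamma\delta)^{-2}$, and it takes the initial error $R$ to be zero. Theorem~\ref{thm:main} implies that inequality, with smaller constants, under the step-size conditions used to derive it. Appendix~\ref{app:compare} proves both claims.
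\end{remark}

\subsection{Results with Bounded Second Moment of Stochastic Gradients}

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold with $M=0$, and let $\E\|\nabla F_i(x,\xi_i)\|_2^2\le G^2$ for all $i$ and $x$. Let $c_t\le c$ and $0<\gamma\le\omega/(8\lambda)$, and put
\[
\rho=\frac{3(\sqrt n\,HG+\sqrt H\,R)}{\gamma\delta\sqrt T}+\frac{6\lambda\eta\sqrt c}{\delta}.
\]
\begin{itemize}
\item {\bf [Non-convex:]} If $T\ge\max\{16L^2n,\,8L^2\kappa^2n\}$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^{(t)})\|_2^2\le\frac{8J^2+4L\sigma^2}{\sqrt{nT}}+\frac{4L^2\kappa^2\sigma^2}T+6L^2\rho^2 .
\]
\item {\bf [Convex:]} If each $f_i$ is convex, $x^*$ minimizes $f$ and $T\ge64L^2n$, then
\[
\E f\Big(\frac1T\sum_{t=0}^{T-1}\bar x^{(t)}\Big)-f^*\le\frac{\E\|\bar x^{(0)}-x^*\|_2^2+\sigma^2}{\sqrt{nT}}+\frac{8Ln\kappa^2G^2}T+\frac32L\rho^2 .
\]
\end{itemize}
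\end{theorem}

This recovers \cite[Theorem 2]{SDGD20}, with the initial error made explicit; see Appendix~\ref{app:compare}.

\subsection{Effects of Parameters on Convergence}

The leading term of \eqref{eq:main} does not involve $H$, $\omega$, $\delta$ or $\beta$. It decreases like $1/\sqrt n$, whereas the leading term of \eqref{eq:printed} contains $G^2\sqrt{n/T}$. The network and the compressor enter only through $(\gamma\delta)^{-2}$. This factor is $\mathcal O(\delta^{-4}\omega^{-6})$ for the step-size of Corollary~\ref{cor:orig}, and $\mathcal O(\delta^{-2}\omega^{-2})$ for $\gamma=\omega/(8\lambda)$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Matrix notation.}
Let $X^{(t)},\hat X^{(t)},V^{(t)},\gF^{(t)},\gf^{(t)}$ be the $d\times n$ matrices whose $i$th columns are $x_i^{(t)}$, $\hat x_i^{(t)}$, $v_i^{(t)}$, $g_i^{(t)}$, $\nabla f_i(x_i^{(t)})$. We identify a vector $u$ with the matrix $[u,\dots,u]$. Put
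\[
h^{(t)}=\frac1n\sum_i\nabla f_i(x_i^{(t)}),\qquad U^{(t)}=\eta\big(\beta V^{(t)}+\gF^{(t)}\big),\qquad K=\gamma(I-W).
\]
A local step subtracts $U^{(t)}$ from $X^{(t)}$, and a gossip step then subtracts $\hat X^{(t+1)}K$. Since $K\mathbf 1=0$, gossip preserves the average. On $\mathbf 1^\perp$, the eigenvalues of $K$ lie in $[\gamma\delta,\gamma\lambda]\subset(0,\omega/8]$.

\paragraph{A norm on sequences.}
For a random $d\times n$ matrix $A$, and for a finite sequence $Y=(Y_0,Y_1,\dots)$ of such matrices, define
\[
\|A\|^2=\frac1n\E\|A\|_F^2,\qquad \tn Y^2=\frac1T\sum_k\|Y_k\|^2 .
\]
The factor is $1/T$ whatever the length of the sequence. Sequences indexed by $t$ run over $0\le t<T$, so the left side of \eqref{eq:main} is $\tn{\nabla f(\bar x)}^2$. Being an $L^2$ norm, $\tn\cdot$ obeys the triangle inequality. It does not increase when a sequence is \emph{delayed}, that is, when $Y_k$ is replaced by $Y_{k-1}$ with $Y_{-1}=0$. All norms below are finite, by induction on $t$ using Definition~\ref{def:comp} and Assumptions~\ref{as:smooth} and~\ref{as:var}.

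\begin{proposition}\label{prop:noise}
$\tn{\gF}^2\le\sigma^2+(M^2+1)\tn{\gf}^2$ and $\tn{\bar g}^2\le\tn h^2+\frac1n\big(\sigma^2+M^2\tn{\gf}^2\big)$.
\end{proposition}

\begin{proof}
Given the past, the vectors $g_i^{(t)}-\nabla f_i(x_i^{(t)})$ are centered and independent. Expand the squares, so that the cross terms vanish, and apply Assumption~\ref{as:var}.
\end{proof}

\begin{proposition}\label{prop:filter}
Let $Q$ be a fixed symmetric matrix with eigenvalues in $[0,1]$. If $Y_{-1}=0$ and $Y_k=Y_{k-1}(I-Q)+A_k$ for $k\ge0$, then $\tn{YQ}\le\tn A$.
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projection onto the eigenspace of an eigenvalue $\mu$ of $Q$. Then $Y_kP=(1-\mu)Y_{k-1}P+A_kP$, so $\tn{YP}\le(1-\mu)\tn{YP}+\tn{AP}$. Hence $\tn{YQP}=\mu\tn{YP}\le\tn{AP}$. Square and sum over the eigenspaces.
\end{proof}

Taking $Q=(1-\beta)I$ gives every estimate on the momentum that we need:
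\begin{equation}\label{eq:mom}
\tn{\bar v}\le\frac{\tn{\bar g}}{1-\beta},\qquad \tn V\le\frac{\tn{\gF}}{1-\beta},\qquad
\tn U\le\eta\Big(\frac\beta{1-\beta}+1\Big)\tn{\gF}=a\tn{\gF}.
\end{equation}

\section{Results with Relaxed Assumptions: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The Virtual Sequence}

Let $z^{(t)}=\bar x^{(t)}-a\beta^2\bar v^{(t-1)}$, so that $z^{(0)}=\bar x^{(0)}$. Using $\beta\bar v^{(t-1)}=\bar v^{(t)}-\bar g^{(t)}$, we get
\begin{equation}\label{eq:virt}
z^{(t+1)}-z^{(t)}=-a(1-\beta)\big(\beta\bar v^{(t)}+\bar g^{(t)}\big)-a\beta^2\bar v^{(t)}+a\beta\big(\bar v^{(t)}-\bar g^{(t)}\big)=-a\bar g^{(t)} .
\end{equation}
By \eqref{eq:mom},
\begin{equation}\label{eq:lag}
\tn{\bar x-z}\le a\kappa\tn{\bar g}.
\end{equation}

\subsection{Proof Outline of Theorem~\ref{thm:main}}

Let $\Xi=\tn{X-\bar x}$ be the consensus error. The first lemma bounds the average gradient in terms of $\Xi$, and the second bounds $\Xi$ in terms of the gradients. Neither needs \eqref{eq:cond}, which is used only to combine them in Section~\ref{sec:finish}.

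\begin{lemma}[Descent]\label{lem:descent}
$\displaystyle\tn h^2\le\frac{2J^2}{aT}+\theta\tn{\bar g}^2+L^2\Xi^2$.
\end{lemma}

\begin{lemma}[Consensus]\label{lem:consensus}
If $c_t=0$ and $\gamma\lambda\le\omega/8$, then $\displaystyle\Xi\le\frac3{\gamma\delta}\Big(aH\tn{\gF}+R\sqrt{H/T}\Big)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:descent}}

By \eqref{eq:virt}, smoothness and unbiasedness,
\[
\E f(z^{(t+1)})\le\E f(z^{(t)})-a\,\E\langle\nabla f(z^{(t)}),h^{(t)}\rangle+\frac{La^2}2\|\bar g^{(t)}\|^2 .
\]
Use $2\langle u,h\rangle\ge\|h\|_2^2-\|u-h\|_2^2$, sum over $t$ and divide by $aT/2$:
\[
\tn h^2\le\frac{2J^2}{aT}+La\tn{\bar g}^2+\tn{\nabla f(z)-h}^2 .
\]
By Jensen's inequality and smoothness, the last term is at most $L^2\tn{X-z}^2$. This equals $L^2\Xi^2+L^2\tn{\bar x-z}^2$, because the columns of $X^{(t)}-\bar x^{(t)}$ sum to zero. Now apply \eqref{eq:lag}. \qed

\subsection{Proof of Lemma~\ref{lem:consensus}}\label{sec:cons}

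Index the communication rounds by $0\le m\le N=\lfloor(T-1)/H\rfloor$. For $m\ge1$, define the state before gossip, the public copy, the compression error and the total local movement by
\[
Z_m=X^{(mH-1/2)},\qquad \hat Z_m=\hat X^{(mH)},\qquad E_m=Z_m-\hat Z_m,\qquad S_m=-\sum_{t=(m-1)H}^{mH-1}U^{(t)} .
\]
Set $Z_0=E_0=S_0=X^{(0)}$ and $\hat Z_0=0$, and let all terms with negative index be zero. Then $X^{(mH)}=Z_m-\hat Z_mK$ for every $m\ge0$, and so
\begin{equation}\label{eq:round}
Z_m=Z_{m-1}-\hat Z_{m-1}K+S_m=Z_{m-1}(I-K)+E_{m-1}K+S_m .
\end{equation}
Write $s=\tn S$. By Cauchy--Schwarz, $s\le\sqrt H\,\tn U+R/\sqrt T$.

\paragraph{Gossip.}
Apply Proposition~\ref{prop:filter} to \eqref{eq:round} with $Q=K$, and then use $\hat Z=Z-E$:
\begin{equation}\label{eq:gossip}
\tn{ZK}\le\tn{EK}+s,\qquad \tn{\hat ZK}\le2\tn{EK}+s .
\end{equation}

\paragraph{Compression.}
For $m\ge1$, $E_m$ is the error made in compressing the columns of $Z_m-\hat Z_{m-1}=E_{m-1}-\hat Z_{m-1}K+S_m$. Since $\sqrt{1-\omega}\le1-\omega/2$,
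\begin{equation}\label{eq:compstep}
\|E_m\|\le\Big(1-\frac\omega2\Big)\|E_{m-1}\|+\|\hat Z_{m-1}K\|+\|S_m\| .
\end{equation}
This also holds for $m=0$, as $E_0=S_0$. The triangle inequality, \eqref{eq:gossip} and $\tn{EK}\le\frac\omega8\tn E$ now give
\begin{equation}\label{eq:comp}
\tn E\le\Big(1-\frac\omega2\Big)\tn E+2\tn{EK}+2s\le\Big(1-\frac\omega4\Big)\tn E+2s .
\end{equation}
Hence $\tn{EK}\le\frac\omega8\tn E\le s$. By \eqref{eq:gossip}, $\tn{ZK}\le2s$ and $\tn{\hat ZK}\le3s$.

\paragraph{Local steps.}
For $mH\le t<(m+1)H$ we have
\[
X^{(t)}=Z_m-\hat Z_mK-\sum_{k=mH}^{t-1}U^{(k)} .
\]
Each $m$ occurs for at most $H$ values of $t$. The last sum has norm at most $\sum_{j=1}^{H}\|U^{(t-j)}\|$, so as a sequence in $t$ it has norm at most $H\tn U$. Multiplying by $K$, whose eigenvalues on $\mathbf 1^\perp$ lie in $[\gamma\delta,\frac18]$, we obtain
\[
\gamma\delta\,\Xi\le\tn{XK}\le\sqrt H\Big(2s+\frac{3s}8\Big)+\frac H8\tn U\le3\Big(H\tn U+R\sqrt{H/T}\Big).
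\]
The lemma follows from \eqref{eq:mom}. \qed

\subsection{Completing the Proof}\label{sec:finish}

Put $\Phi=\tn h^2+4L^2\Xi^2$. By smoothness and Cauchy--Schwarz,
\begin{equation}\label{eq:target}
\tn{\nabla f(\bar x)}\le\tn h+L\Xi\le\sqrt{5\Phi/4}.
\end{equation}
By smoothness, Assumption~\ref{as:dis} at $\bar x^{(t)}$, the first inequality in \eqref{eq:target} and $B\ge1$,
\[
\tn{\gf}\le L\Xi+\sqrt{G^2+B^2\tn{\nabla f(\bar x)}^2}\le2BL\Xi+\sqrt{G^2+B^2\tn h^2}.
\]
Thus $\tn{\gf}^2\le2G^2+2B^2\Phi$, and Proposition~\ref{prop:noise} gives
\[
\tn{\bar g}^2\le\frac{\Sigma_1}n+\Big(1+\frac{2M^2B^2}n\Big)\Phi,\qquad \tn{\gF}^2\le\Sigma_2+2(M^2+1)B^2\Phi .
\]
We apply Lemmas~\ref{lem:descent} and~\ref{lem:consensus}, and then these two bounds together with \eqref{eq:cond}:
\begin{align*}
\Phi&\le\frac{2J^2}{aT}+\theta\tn{\bar g}^2+\frac{90L^2}{(\gamma\delta)^2}\Big(a^2H^2\tn{\gF}^2+\frac{HR^2}T\Big)\\
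&\le\frac{2J^2}{aT}+\frac{\theta\Sigma_1}n+\frac{90L^2}{(\gamma\delta)^2}\Big(a^2H^2\Sigma_2+\frac{HR^2}T\Big)+\Big(\frac23+\frac{180}{50^2}\Big)\Phi .
\end{align*}
The coefficient of $\Phi$ on the right is less than $3/4$. By \eqref{eq:target}, $\tn{\nabla f(\bar x)}^2$ is therefore at most five times the sum of the other three terms. With $a=\sqrt{n/T}$, this is \eqref{eq:main}. \qed

\appendix

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\paragraph{Consensus with triggering.}
Triggering does not affect Lemma~\ref{lem:descent}, and in Section~\ref{sec:cons} it affects only the compression step. A silent node makes the error $d_i$, where $\|d_i\|_2^2\le c\eta^2$ and hence $\|d_i\|_2^2\le(1-\omega)\|d_i\|_2^2+\omega c\eta^2$. So for $m\ge1$, the square of \eqref{eq:compstep} holds with $\omega c\eta^2$ added on the right. Put $b=\eta\sqrt{c/H}$. As $N\le T/H$, inequality \eqref{eq:comp} becomes
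\[
\tn E^2\le\Big(\Big(1-\frac\omega4\Big)\tn E+2s\Big)^2+\omega b^2\le\Big(1-\frac\omega4\Big)\tn E^2+\frac\omega4\Big(\frac{8s}\omega\Big)^2+\omega b^2,
\]
where the second step is convexity of the square. Thus $\tn E\le8s/\omega+2b$ and $\tn{EK}\le s+2\gamma\lambda b$. The rest of Section~\ref{sec:cons} goes through with $s+2\gamma\lambda b$ in place of $s$. Since $\tn{\gF}\le G$, it gives $\Xi\le\rho$.

\paragraph{Non-convex objective.}
Here $\theta\le\frac14+\frac18<\frac12$ and $\tn{\bar g}^2\le\tn h^2+\sigma^2/n$. Lemma~\ref{lem:descent} therefore gives $\tn h^2\le4J^2/(aT)+2\theta\sigma^2/n+2L^2\rho^2$. Substitute this into $\tn{\nabla f(\bar x)}^2\le2\tn h^2+2L^2\rho^2$.

\paragraph{Convex objective.}
Let $\Delta=\frac1T\sum_t\E f(\bar x^{(t)})-f^*$ and $D=\|\bar x^{(0)}-x^*\|$. Expanding $\|z^{(t+1)}-x^*\|^2$ by \eqref{eq:virt} and summing over $t$,
\[
\frac1T\sum_t\E\langle h^{(t)},z^{(t)}-x^*\rangle\le\frac{D^2}{2aT}+\frac a2\tn{\bar g}^2 .
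\]
Convexity and smoothness give $\langle\nabla f_i(x_i),\bar x-x^*\rangle\ge f_i(\bar x)-f_i(x^*)-\frac L2\|x_i-\bar x\|_2^2$, and \eqref{eq:lag} gives $\tn{\bar x-z}\le a\kappa G$. Therefore
\[
\Delta\le\frac{D^2}{2aT}+\frac{a\sigma^2}{2n}+\frac{L\rho^2}2+\frac a2\tn h^2+a\kappa G\tn h .
\]
As $a\le1/(8L)$, the last two terms sum to at most $\tn h^2/(8L)+4La^2\kappa^2G^2$. Also $\tn h^2\le2L^2\rho^2+4L\Delta$, because $\|\nabla f\|_2^2\le2L(f-f^*)$. Rearranging,
\[
\Delta\le\frac{D^2}{aT}+\frac{a\sigma^2}n+8La^2\kappa^2G^2+\frac32L\rho^2,
\]
and Jensen's inequality finishes the proof. \qed

\section{Comparison with the Original Bounds}\label{app:compare}

Nothing in this appendix is used in the proofs above. Write $p=\gamma\delta$. The symbols $J_1$, $c_1$ and $U_1,\dots,U_5$ are those of \cite[Lemma 4 and Appendix C.6]{SDGD20}; in particular $c_1\ge6/p$. The recursions in that paper start from zero error, so we compare at $R=0$.

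\paragraph{The explicit inequality.}
The proof of \cite[Theorem 1]{SDGD20} ends with the bound
\begin{equation}\label{eq:theirs}
\frac{32J^2}{aT}+\frac{32La\,(\sigma^2+2(M^2+n)G^2)}n+\frac{256L^2\eta^2J_1}n .
\end{equation}
Among the conditions it uses are
\[
La\le\frac n{4B^2(M^2+n)},\quad La\kappa^2\le\frac29,\quad (La\kappa)^2\le\frac n{72B^2(M^2+n)},\quad (La)^2\le\frac{p}{2^{15}c_1H^2B^2(M^2+1)} .
\]
The second is $T\ge U_1$, with a factor $L$ restored that is dropped in Section 5.3 there. The third and fourth follow from $T\ge U_3$ and $T\ge U_4$. The first is imposed in Section 5.3 there but is missing from the final list. A condition of this kind is needed: for $\beta=0$, $f_i(x)=x^2/2$ and stochastic gradients $(1\pm M)x$ with independent fair signs, each step multiplies $\E\bar x^2$ by at least $(1-a)^2+a^2M^2/n$.

The first and third conditions give $\theta(1+2M^2B^2/n)\le2(\frac14+\frac1{72})<\frac23$, and the fourth gives the other half of \eqref{eq:cond}. So Theorem~\ref{thm:main} applies, and its bound is
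\[
\frac{10J^2}{aT}+\frac{5\theta\Sigma_1}n+\frac{450L^2a^2H^2\Sigma_2}{p^2}.
\]
The second condition gives $5\theta\le7La$. The definition of $J_1$ and $(1-\beta)^2+\beta^2\ge\frac12$ give $\eta^2J_1/n\ge64c_1a^2H^2\Sigma_2/p$. Each of our three terms is therefore at most the corresponding term of \eqref{eq:theirs}.

\paragraph{The factor $p^{-2}$ is necessary.}
Take $n=4$, $d=H=\omega=1$, $\beta=0$, exact gradients and $X^{(0)}=0$. Let $W=(1-\delta)P+\frac\delta4\mathbf{1}\mathbf{1}^\top$, where $P$ averages within the pairs $\{1,2\}$ and $\{3,4\}$. Then $\lambda=1$, and the step-size of Corollary~\ref{cor:orig} has $p=\Theta(\delta^2)$ as $\delta\to0$. Let $f_1=f_2=x^2+x$ and $f_3=f_4=-x$. Then $f=x^2/2$, and we may take $L=G=B=2$, $\sigma=M=0$ and $J=1$. Choose $T=\lceil p^{-3}\rceil$. For small $\delta$, this satisfies the four conditions above and exceeds $\max_jU_j=\mathcal O(p^{-2})$.

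The iterates have the form $(u+y,u+y,u-y,u-y)$, and one step is
\[
u^+=u-a(u+y),\qquad y^+=(1-p)\big(y-a(u+y+1)\big).
\]
The fixed point is $(u^*,-u^*)$ with $u^*=(1-p)a/p$. The deviations from it satisfy $\tilde u^+=\tilde u-aw$ and $\tilde y^+=(1-p)(\tilde y-aw)$, where $w=\tilde u+\tilde y$. This linear map has Euclidean norm at most $1$ for $a\le1$, so the deviations stay $\mathcal O(u^*)$. Telescoping the two equations gives $a\sum_tw=\mathcal O(u^*)$ and then $p\sum_t\tilde y=\mathcal O(u^*)$.

Since $aT$ and $pT$ tend to infinity, the time average of $u=\nabla f(\bar x)$ is $(1+o(1))u^*$. By Jensen's inequality, the left side of \eqref{eq:printed} is at least $(1-o(1))\,n/(Tp^2)=\Theta(p)$. Its right side is $\mathcal O(p^{3/2})$. This completes the justification of Remark~\ref{rem:printed}.

\paragraph{The bounded-gradient theorem.}
Theorem 2 of \cite{SDGD20} takes $c=c_0\eta^{\epsilon-1}$ with $\epsilon\in(0,1)$, and $\gamma=\frac{2\delta\omega}{64\delta+\delta^2+16\lambda^2+8\delta\lambda^2-16\delta\omega}$. The denominator lies between $16\lambda^2$ and $161$, so $\gamma\lambda\le\omega/8$ and $p\ge\delta^2\omega/81$. Hence
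\[
\rho^2=\mathcal O\Big(\frac{nH^2G^2}{\delta^4\omega^2T}+\frac{c_0}{\delta^2}\Big(\frac nT\Big)^{(1+\epsilon)/2}\Big).
\]
In the convex case it also assumes $T\ge(8\beta^2L)^4n/(1-\beta)^2$, under which $8Ln\kappa^2G^2/T\le\beta^2G^2(1-\beta)^{-3/2}(n/T)^{3/4}$. Substituting these into Theorem~\ref{thm:strong} gives both rates stated there, on the same ranges of $T$.

\end{document}
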